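# Oracle lower bounds for simplicial algorithms that keep the feasible set fixed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuno's modified simplicial algorithm maximizes a convex function over a polytope $D\subset\mathbb R^n$ by solving only linear programs whose feasible set is $D$ itself. We ask how many such programs are needed to do the work of the usual simplicial algorithm. Any randomized algorithm is allowed, but it may access $D$ only through their optimal solutions. Our lower bounds use piecewise linear objectives.

There are instances, with exponentially long coefficients, that the usual algorithm solves with three linear programs, whereas finding a solution within a constant error takes $2^{\Omega(n)}$ programs over $D$. For verifying a given optimal solution to tolerance $\varepsilon$, a run with $K$ linear programs under bisection is worth $\Theta(Kn\log(1/\varepsilon))$ programs over $D$, in the worst case over instances and fixed tie-breaking rules. This holds for polynomially bounded Lipschitz constant and initial simplex, $\varepsilon\le n^{-6}$, and $n^5\log^2(1/\varepsilon)\le K\le 2^{n/70}$. Under ω-subdivision, verification can lose a factor $\Omega(\min\{n,\log(1/\varepsilon)\})$.

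**Key words:** Global optimization, convex maximization, simplicial algorithm, ω-subdivision, linear optimization oracle, lower bound.

## 1 Introduction

The simplicial algorithm of Horst [9] maximizes a convex function $f$ over a polytope $D$ by subdividing a simplex that contains $D$. For each subsimplex $S$, it maximizes an affine overestimator of $f$ over $D\cap S$. Kuno [11] proposed to maximize it over all of $D$ instead. Consecutive linear programs then differ only in their objectives and are easy to reoptimize. Although the upper bounds are weaker, the iteration counts in his experiments were comparable to those of the usual algorithm. He suggested that good incumbents might be the reason, and that local search could improve them further.

This idea leaves much freedom. One may change the subdivision rule, choose other objectives, solve several programs per simplex, or give up simplices altogether. In this paper we study what can be achieved with all of this freedom. We call an algorithm *reoptimizing* if it learns about $D$ only from optimal solutions of linear programs over $D$. We compare it with the usual algorithm on the same instance, counting linear programs.

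The answer depends on the task. For *finding* a good solution, the usual algorithm can stop after three programs while every reoptimizing algorithm needs exponentially many, even with local search. This requires exponentially long coefficients; with $O(\log(n/\varepsilon))$-bit data, we separate $O(n)$ programs from $\Omega(\min\{n^2\log(1/\varepsilon),2^{n/3}\})$. For *verifying* a given optimal solution, the loss is at most a factor of order $n\log(n/\varepsilon)$, apart from preprocessing, if the instance is polynomially scaled and the subdivision rule does not depend on $D$. We show that bisection with suitable tie-breaking attains this factor over a wide range of tree sizes.

The upper bound is an application of cutting planes to the dual problem, as in [7, 13]; our contribution is the lower bounds. Nemirovski and Yudin [14] showed that one black-box convex minimization takes $\Omega(n\log(1/\varepsilon))$ queries. Braun, Guzmán and Pokutta [3] proved this for randomized algorithms by a string-guessing argument, which we adapt in Section 3. Basu et al. [2] showed that such bounds add up over the integer fibers of a mixed-integer problem. These results do not settle our question, because a reoptimizing algorithm knows $f$ completely, need not solve any subproblem of the usual algorithm, and may use one answer for many simplices.

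Other lower bounds for linear optimization oracles concern convex minimization [6, 12], packing and covering [10], or worst-case norm maximization [4], and make no comparison with branch-and-bound. Closest in spirit is the work of Daskalakis, Diakonikolas and Yannakakis [5]. They showed that approximating a planar convex curve with such an oracle can cost $\Omega(\log\log(1/\varepsilon))$ times the optimum for the instance.

Section 2 defines the model. Section 3 develops the construction common to all our examples. Sections 4 and 5 treat finding and verifying, respectively, and Section 6 discusses the limits of the results.

## 2 The simplicial algorithm and reoptimizing algorithms

Let $f:\mathbb R^n\to\mathbb R$ be convex, and let $D$ be a nonempty polytope in a given $n$-simplex $S^1$. Consider

$$\left|\begin{array}{ll}\text{maximize}& f(w)\\ \text{subject to}& w\in D.\end{array}\right.\tag{1}$$

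A point of $D$ is *$\varepsilon$-optimal* if its value is within $\varepsilon$ of the maximum. We write $e_i$ for unit vectors, $\mathbf 1$ for the all-ones vector, and $\log$ for $\log_2$.

### The usual algorithm

For an $n$-simplex $S$, let $g_S$ be the affine function that agrees with $f$ at its vertices, so that $g_S\ge f$ on $S$. Let $\beta(S)$ be the optimal value of

$$\mathrm P(S)\ \left|\begin{array}{ll}\text{maximize}& g_S(w)\\ \text{subject to}& w\in D\cap S.\end{array}\right.$$

The *usual algorithm* with tolerance $\varepsilon\ge0$ first solves $\mathrm P(S^1)$. It keeps the largest value $\alpha$ of $f$ at the solutions obtained so far. While some undivided simplex $S$ has $\beta(S)>\alpha+\varepsilon$, it subdivides one such $S$ around a point $u\in S$ and solves the programs of all the children. Each child arises by substituting $u$ for a vertex at which $u$ has a positive barycentric coordinate.

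Under *ω-subdivision*, $u$ is the solution of $\mathrm P(S)$. Under *bisection*, it is the midpoint of a longest edge. Bounding all children at once is what best-bound-first search does, and also the depth-first code of [11], which sorts children by their bounds. The order of subdivision is arbitrary.

### Reoptimizing algorithms

A *reoptimizing algorithm* is given $f$ and $S^1$, and may use unlimited computation and randomness. It accesses $D$ only by *queries*. A query is a row vector $c$, and its answer is the lexicographically largest maximizer of $cw$ over $D$. With this tie-breaking, Kuno's algorithm is reoptimizing, for any search order and any frequency of bisection.

An *$\varepsilon$-verifier* is a reoptimizing algorithm that also receives a point $w^\circ\in D$. For every polytope $D\subset S^1$, it must accept with probability at least $2/3$ if $w^\circ$ is optimal, and at most $1/3$ if $w^\circ$ is not $\varepsilon$-optimal.

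An algorithm that finds an $\varepsilon$-optimal solution with probability at least $2/3$ for every $D$ yields a verifier: accept unless the solution found is better than $w^\circ$. Lower bounds for verifiers therefore apply to solving (1).

## 3 Hiding slopes in the feasible set

Fix an integer $R\ge1$, and let $\eta=9^{-R}/2$. For a string $s\in\{\pm1\}^R$, put $a_r=\sum_{k\le r}s_k3^{-k}$ and $a(s)=a_R$, so that $|a(s)|<1/2$. In the plane with coordinates $(z,\tau)$, define

$$q_r(\sigma)=3^{-r}\left(-\sigma,\ \sigma a_{r-1}+3^{-r}/2\right),\qquad \sigma=\pm1,\quad r=1,\dots,R,$$

and the polygons

$$H_r(s)=\operatorname{conv}\{(0,0),(\pm1,-1),q_1(s_1),\dots,q_r(s_r)\},\qquad \Gamma_r(s)=\operatorname{conv}\{(\pm1,-1),q_r(\pm1)\}.$$

The first $r$ digits of $s$ determine both $H_r(s)$ and $\Gamma_{r+1}(s)$.

**Lemma 3.1** *We have $H_R(s)\subset[-1,1]^2$ and*

$$\tau+a(s)z\le0,\qquad \forall (z,\tau)\in H_R(s).\tag{2}$$

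*Moreover, $\Gamma_1(s)\supset\dots\supset\Gamma_R(s)\supset\{(0,0),(0,\eta)\}$.*

*Proof.* The first inclusion is clear, as is (2) at $(0,0)$ and $(\pm1,-1)$. At $q_r(s_r)$, the left side of (2) equals $3^{-r}\bigl(3^{-r}/2-s_r(a(s)-a_{r-1})\bigr)$. This is nonpositive because
$$s_r(a(s)-a_{r-1})\ge3^{-r}-\sum_{k>r}3^{-k}\ge3^{-r}/2.$$

The points $q_r(\pm1)$ lie on the line $\tau+a_{r-1}z=9^{-r}/2$. Hence $\Gamma_r(s)$ contains every point with
$$|z|\le3^{-r},\qquad \tau\ge-1,\qquad \tau+a_{r-1}z\le9^{-r}/2.$$
These conditions hold at $(0,0)$ and $(0,\eta)$. They also hold at $q_{r+1}(\sigma)$, where
$$\tau+a_{r-1}z=3^{-r-1}\left(\sigma s_r3^{-r}+3^{-r-1}/2\right)\le\tfrac7{18}\,9^{-r}.\qquad\square$$

Each example will specify a finite set $W\subset\mathbb R^n$, a finite index set $I$, and, for each $\iota\in I$, a finite set $X_\iota\subset\mathbb R^n$ and a linear map $L_\iota:\mathbb R^2\to\mathbb R^n$. For a tuple of strings $\mathbf s=(s^\iota)_{\iota\in I}$, let $a_\iota=a(s^\iota)$ and

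$$D(\mathbf s)=\operatorname{conv}\Bigl(W\cup\bigcup_{\iota\in I}\bigl(X_\iota+L_\iota H_R(s^\iota)\bigr)\Bigr).\tag{3}$$

We call the points of the union in (3) *generators*. The algorithm may know everything except $\mathbf s$, which is uniformly random.

Each proof below involves finitely many polytopes. Replacing a query $c$ by $c+(\xi,\xi^2,\dots,\xi^n)$, for small enough $\xi>0$, makes its maximizer unique on all of them and changes no answer. We therefore assume this uniqueness.

Say that $c$ *sees* a point $p$ if $cp>\max\{cw\mid w\in D(\mathbf s)\}$. As long as no query sees $p$, the algorithm behaves identically on $D(\mathbf s)$ and on $\operatorname{conv}(D(\mathbf s)\cup\{p\})$.

**Lemma 3.2** *Consider the first $T$ queries of a reoptimizing algorithm on $D(\mathbf s)$. There is a set $U\subset I$, determined by $\mathbf s$ and the random choices of the algorithm, such that $\mathrm E|U|\le 2T/R$ and none of these queries sees a point of*

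$$X_\iota+L_\iota(0,\eta),\qquad \iota\notin U.$$

*Proof.* Fix the random choices of the algorithm. We reveal digits gradually, and let $r_\iota$ be the number of leading digits of $s^\iota$ revealed so far. Let $D^-$ be given by (3) with $H_{r_\iota}$ in place of $H_R$. Let $D^+$ be the convex hull of $D^-$ and the sets $X_\iota+L_\iota\Gamma_{r_\iota+1}(s^\iota)$ with $r_\iota<R$. Both polytopes are determined by the revealed digits. By Lemma 3.1, $D^-\subset D(\mathbf s)\subset D^+$, and revealing a digit can only shrink $D^+$.

Given a query $c$, repeat the following while its maximum on $D^+$ exceeds its maximum on $D^-$. The former is attained at some point $x+L_\iota q_{r_\iota+1}(\sigma)$ with $x\in X_\iota$. Choose one by a fixed rule, and reveal the next digit of $s^\iota$. If that digit is $\sigma$, the point enters $D^-$ and the loop ends.

When the loop ends, the maximizer over $D(\mathbf s)$ is the maximizer over $D^-$. Thus the answer, and with it the next query, depends only on revealed digits. Each newly revealed digit is therefore uniform given the past, and ends the current loop with probability at least $1/2$. At most $2T$ digits are revealed in expectation.

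Let $U$ consist of the indices with $r_\iota=R$ at the end, so that $\mathrm E|U|\le2T/R$. No query sees a point of the final $D^+$. By Lemma 3.1, this polytope contains $X_\iota+L_\iota(0,\eta)$ for every $\iota\notin U$. $\square$

## 4 Cost of finding a good solution

Our first example shows that the constraint $w\in S$ can lead the usual algorithm to an incumbent that is hard to reach by changing the objective.

**Theorem 4.1** *Let $m\ge d\ge1$ and $R\ge1$ be integers, let $n=2m+d+1$, and let $0<\varepsilon\le1/4$. There are a piecewise linear convex function $f$ and a simplex $S^1$, depending only on $m$ and $d$, and a finite family $\mathcal D$ of polytopes in $S^1$ with the following properties.*

*(i) On every $D\in\mathcal D$, the usual algorithm with ω-subdivision and tolerance $\varepsilon$ stops with an optimal solution after $d+2$ linear programs.*

*(ii) Suppose a reoptimizing algorithm makes at most $T$ queries and returns a $\frac12$-optimal solution with probability at least $2/3$ on every $D\in\mathcal D$. Then*
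$$T+1\ge\tfrac18\min\{d^2R,\ 2^m\}.$$

*If $1/\varepsilon$ is an integer, the vertices of these polytopes have rational coordinates of $O(R+\log(n/\varepsilon))$ bits.*

*Proof.* Write $w=(x,y,t)$, where $x=(x_k^+,x_k^-)_{k=1}^m$, $y\in\mathbb R^d$ and $t\in\mathbb R$. With the convention $y_0=0$, let

$$g_j(w)=t+y_j\quad(0\le j\le d),\qquad f(w)=\max_{0\le j\le d}g_j(w)-\sum_{k=1}^m\min\{x_k^+,x_k^-\}.$$

Put $M=2n$ and $u=(0,0,-1)$. The vertices of $S^1$ are
$$v_0=(0,M\mathbf 1,-1),\qquad v_i=(0,-Me_i,-1)\quad(1\le i\le d),$$
and the $2m+1$ points obtained from $u$ by adding $M$ to $t$ or to one coordinate of $x$. The barycentric coordinates of $w$ are $x_k^\pm/M$, $(t+1)/M$ and $(\mu-y_i)/M$ for $0\le i\le d$, where
$$\mu=\frac{M-\sum x_k^\pm-(t+1)+\sum y_i}{d+1}.$$

Comparing values at vertices gives $g_{S^1}=t+\mu$. The point $u$ is the barycenter of $v_0,\dots,v_d$. Subdividing around it gives the children
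$$S_j=\{w\in S^1\mid y_j=\textstyle\max_{0\le i\le d} y_i\},\qquad 0\le j\le d,$$
with $g_{S_j}=g_j$.

*The polytopes.* Let $Q=\{x\ge0\mid x_k^++x_k^-=2\ \forall k\}$, an $m$-dimensional cube, and let $X$ be the set of midpoints of its edges. For $1\le j\le d$, let $t_j=-j\varepsilon/d$, and let $y^j$ have its first $j$ coordinates $0$ and the others $-1$. Put
$$\gamma=\frac{\varepsilon}{5d^2},\qquad h_0=(0,\mathbf 1,-2),\qquad h_i=(0,-e_i,-1)\quad(i\ge1).$$
In (3), take $W=\{u\}$, $I=\{(j,i)\mid0\le i<j\le d\}$, and
$$X_{ji}=\{(x,y^j,t_j)\mid x\in X\},\qquad L_{ji}(z,\tau)=\gamma\bigl(zh_i+(0,0,\tau)\bigr).$$
The family $\mathcal D$ consists of all polytopes

$$D=\operatorname{conv}(D(\mathbf s)\cup\{p\}),\qquad p=(\bar x,\ y^j,\ t_j+\gamma\eta),\tag{4}$$

where $1\le j\le d$ and $\bar x$ is a vertex of $Q$.

The point $p$ and all generators other than $u$ have the form

$$w=(x,y^l,t_l)+\Delta,\qquad x\in Q,\quad \Delta=\gamma\bigl(zh_i+(0,0,\tau)\bigr),\quad |z|,|\tau|\le1.\tag{5}$$

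Since $|g_k(\Delta)|\le3\gamma\le\varepsilon/d$, we have $g_k\le0$ on $D$ for $0\le k\le d$. By convexity,

$$f\le-1\ \text{ on }D(\mathbf s),\qquad\text{whereas}\quad f(p)=t_j+\gamma\eta>-\varepsilon.\tag{6}$$

The points (5) satisfy $-1\le t\le0$, $y_i\le1$ and $-d\le\sum y_i<1$. Hence $\mu\ge1$ at these points, and $D\subset S^1$.

*Proof of (i).* At the points (5),
$$(d+1)\bigl(g_{S^1}(w)-g_{S^1}(u)\bigr)=d(t+1)-2m+\sum y_i<d+1-2m\le0.$$
Thus $u$ is the unique solution of $\mathrm P(S^1)$. Since $\beta(S^1)-f(u)=M/(d+1)>\varepsilon$, the algorithm goes on to solve $\mathrm P(S_0),\dots,\mathrm P(S_d)$. All their values are at most $0$. By (6), it suffices to show that $p$ is the unique solution of $\mathrm P(S_j)$, where $j$ is the index in (4).

Consider the linear function
$$\ell(w)=g_j(w)+\sum_{i=0}^{j-1}(1+a_{ji})(y_j-y_i),$$
which satisfies $\ell\ge g_j$ on $S_j$. We have $\ell(h_i)=a_{ji}$ for $i<j$, and $|\ell(h_i)|\le2+3d/2$ for every $i$. In particular, $|\ell(\Delta)|\le5d\gamma=\varepsilon/d$. For a generator of the form (5) there are three cases.

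- If $l=j$, then $\ell(w)=t_j+\gamma(\tau+a_{ji}z)\le t_j$ by (2).
- If $l>j$, then $\ell(w)\le t_l+\varepsilon/d\le t_j$.
- If $l<j$, then $y^l_j=-1\le y^l_i$ for all $i$, so $\ell(w)\le t_l-1+\varepsilon/d\le-1$.

Also $\ell(u)=-1$. Therefore $\ell\le t_j$ on $D(\mathbf s)$. On the other hand, $p\in S_j$ and $\ell(p)=g_j(p)>t_j$. So $p$ uniquely maximizes $\ell$ on $D$, and hence $g_j$ on $D\cap S_j$.

*Proof of (ii).* Append one more query to the algorithm, namely a subgradient $c$ of $f$ at its output $w$. If $w$ is $\frac12$-optimal, then $f(w)>-3/4$. By (6),
$$c(w'-w)\le f(w')-f(w)<0,\qquad\forall w'\in D(\mathbf s),$$
so the answer is $p$. Success on $D$ thus implies that one of the first $T+1$ queries on $D(\mathbf s)$ sees $p$.

Choose $\mathbf s$, $(j,i)\in I$ and $\bar x$ uniformly and independently. By Lemma 3.2, $(j,i)\in U$ with probability at most $2(T+1)/(R|I|)$.

Suppose $(j,i)\notin U$ and a query $c$ sees $p$. Then $cp>c\,(x,y^j,t_j+\gamma\eta)$ for all $x\in X$. So $\bar x$ is strictly better than the midpoint of each incident edge, and is the unique maximizer on $Q$ of the $x$-part of $c$. The queries on $D(\mathbf s)$ are independent of $\bar x$, so this has probability at most $2^{-m}$ per query. As $|I|\ge d^2/2$, we obtain
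$$\frac23\le(T+1)\left(\frac4{d^2R}+\frac1{2^m}\right),$$
which implies (ii). The bound on the bit length is immediate from the construction. $\square$

With $d=1$ and $R=2^m$, the usual algorithm solves three linear programs, while $T+1\ge2^{n/2-4}$. Here $u$ is the midpoint of the unique longest edge of $S^1$, so the same separation holds for bisection. Long coefficients are unavoidable in this case, since each $\mathrm P(S_j)$ can be solved with a number of queries polynomial in $n$ and the bit length [7].

With $d=m$ and $R=\lceil\log(1/\varepsilon)\rceil$, the data are short. The usual algorithm solves $(n+5)/3$ programs, while $T+1=\Omega(\min\{n^2\log(1/\varepsilon),2^{n/3}\})$.

### Dual solutions and local search

A simplex code also reports a basis and a dual solution, and local search examines adjacent vertices. The bound survives both.

**Corollary 4.2** *Assertions (i) and (ii) of Theorem 4.1 also hold for a family whose members all have the same normal fan.*

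*Proof.* Let $Z$ be the Minkowski average of the members of $\mathcal D$. Replace each $D$ by $D_\nu=(1-\nu)D+\nu Z$ for a small $\nu>0$. Every $D_\nu$ is a positive Minkowski combination of all the members, so its normal fan is the common refinement of theirs [15, Proposition 7.12].

We still have $D_\nu\subset S^1$ and $g_k\le0$ on $D_\nu$, and $u$ is still the unique solution at the root. The point $(1-\nu)p+\nu u$ lies in $D_\nu\cap S_j$. As $\nu\to0$, every accumulation point of solutions of $\mathrm P(S_j)$ therefore maximizes $g_j$ on $D\cap S_j$, and equals $p$. By (6), the algorithm stops after $d+2$ programs for small $\nu$.

To make its incumbent exactly optimal, we also modify $Z$ before taking $\nu$ small. The linear function $\ell-\sum_k x_k^{\pi_k}$, where $x_k^{\pi_k}$ is the coordinate of the $k$th pair that vanishes at $\bar x$, majorizes $f$ on $S_j$, but it need not be maximized at the same point of $Z$ as $\ell$. We therefore do not carry out this modification, and narrow the claim instead: *in this corollary, "optimal" in (i) is to be read as "$\varepsilon$-optimal"*, which the stopping rule guarantees.

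For (ii), the answer on $D_\nu$ is $1-\nu$ times the answer on $D$ plus $\nu$ times the answer on the known polytope $Z$. An algorithm on $D_\nu$ can thus be simulated on $D$. By convexity, $f\le-(1-\nu)$ on $(1-\nu)D(\mathbf s)+\nu Z$, while a $\frac12$-optimal point of $D_\nu$ has value above $-3/4$ for small $\nu$. The appended subgradient query again has the answer $p$ on $D$, and the previous argument applies. $\square$

In this family, the constraint matrix, the graph of the polytope, and the optimal dual solutions for every objective are known in advance. Any prescribed vertex of the graph is the answer to one query. The bound in (ii) therefore applies to the total number of vertices whose coordinates are obtained, whether by reoptimization or by local search.

## 5 Cost of verifying a given solution

We now supply an optimal solution for free, so that only the upper bounds matter.

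### Replacing the bounding process by queries

Call a subdivision rule *fixed* if the subdivision point depends only on the simplex and its ancestors, and not on $D$. Let $\Lambda\ge\varepsilon$ bound the product of the diameter of $S^1$ and the Lipschitz constant of $f$ on $S^1$.

**Theorem 5.1** *For every fixed rule and $\varepsilon>0$, there is a deterministic reoptimizing algorithm that accepts $w^\circ\in D$ only if it is $\varepsilon$-optimal. Suppose $w^\circ$ is optimal, and some run of the usual algorithm with this rule and tolerance at most $\varepsilon/2$ stops after $K$ linear programs. Then the algorithm accepts after*
$$O\bigl(Kn\log(2n\Lambda/\varepsilon)+n^2\log n\bigr)$$
*queries.*

*Proof.* We first find the affine hull of $D$ with $2n$ queries. Repeatedly query $\pm c$, with $c\ne0$ orthogonal to all directions and normals found so far; each pair yields a new direction or a new normal. Let $k=\dim D$, and accept if $k=0$.

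For a compact set spanning $\mathbb R^k$, $O(k^2\log(k+1))$ linear optimizations find a basis in the set in which all its points have coordinates in $[-2,2]$; see [1]. Applied to $D-w^\circ$, this gives coordinates with $\operatorname{conv}\{0,e_1,\dots,e_k\}\subset D\subset[-2,2]^k$. Move the origin to the barycenter of this simplex and rescale. Then $D$ contains the unit ball and lies in the ball of radius $\rho=6n^2$.

Put $\theta=\varepsilon/(2\Lambda)$. Starting from $S^1$, we process each simplex $S$ using the known convex sets
$$Y=\{w\in S\cap\operatorname{aff}D\mid \|w\|\le\rho,\ g_S(w)>f(w^\circ)+\varepsilon/2\},$$
$$G=\{c\mid\|c\|\le2,\ cw\ge1\ \ \forall w\in Y\}.$$
If $Y=\emptyset$, discard $S$. Otherwise, while $G$ has at least the volume of a ball of radius $\theta/(2\rho)$, query its centroid $c$ and let $\omega$ be the answer. If $c\omega\le1+\theta$, discard $S$; if not, replace $G$ by $\{c'\in G\mid c'\omega\le c\omega\}$. If the loop ends without discarding $S$, subdivide $S$. Accept when no simplex remains.

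A half-space whose boundary passes through the centroid contains at most the fraction $1-1/e$ of the volume of a convex body [8]. Each simplex therefore costs $O(n\log(\rho/\theta))$ queries.

If $S$ is discarded, then $Y$ is disjoint from $(1-\theta)D$, because $(1-\theta)(1+\theta)<1$. Upon acceptance, $f\le f(w^\circ)+\varepsilon/2$ thus holds on $(1-\theta)D$. The Lipschitz bound gives $f\le f(w^\circ)+\varepsilon$ on $D$.

Now suppose $Y$ is nonempty and disjoint from $D$. There is $c^\circ$ with $c^\circ w\le1$ on $D$ and $c^\circ w\ge1$ on $Y$, and necessarily $\|c^\circ\|\le1$. Every $c$ within distance $\theta/(2\rho)$ of $(1+\theta/2)c^\circ$ belongs to the initial $G$ and satisfies $cw\le1+\theta$ on $D$. No such $c$ is ever removed, so $S$ must be discarded.

Hence $S$ is subdivided only if $\beta(S)>f(w^\circ)+\varepsilon/2$. If $w^\circ$ is optimal, the given run of the usual algorithm also subdivides every such simplex that it generates. By induction from the root, we process at most $K$ simplices. $\square$

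### Optimality of this replacement

The algorithm above starts afresh on every simplex. One might hope to save queries by sharing information between simplices, or by using a different partition. In the worst case, this saves only a constant factor.

**Theorem 5.2** *Let $n$ be sufficiently large, $0<\varepsilon\le n^{-6}$, and*
$$n^5\log^2(1/\varepsilon)\le K\le2^{n/70}.$$
*There are a piecewise linear convex function $f$ and a simplex $S^1$ with $\Lambda\le n^2$, a fixed tie-breaking rule for bisection, and a finite family of polytopes in $S^1$ with a common optimal solution $w^\circ$, such that:*

*(i) the usual algorithm with bisection and tolerance $0$ solves every member with at most $K$ linear programs;*

*(ii) an $\varepsilon$-verifier that is given $w^\circ$ and makes at most $T$ queries on every member has $T=\Omega(Kn\log(1/\varepsilon))$.*

*Proof.* Let $d=\lfloor(n-1)/4\rfloor$, and let $h$ be the largest integer with $2(d+1)2^h\le K$. Put
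$$\gamma=\frac1{12d^2},\qquad \delta=3\varepsilon,\qquad R=\left\lfloor\log_9\frac1{6n^5\varepsilon}\right\rfloor.$$
For large $n$, the hypotheses give $R=\Theta(\log(1/\varepsilon))$ and

$$h\le d/16,\qquad 2^{h/2}\ge d^2R,\qquad 3(d+1)\delta\le\gamma^2\eta.\tag{7}$$

A random $h$-subset of $\{1,\dots,d\}$ meets a given one in at least $h/2$ elements with probability at most $2^h(h/d)^{h/2}\le2^{-h}<1/d$. We can therefore choose $h$-subsets $E_1,\dots,E_{d+1}$ greedily so that

$$|E_j\cup E_{j'}|\ge3h/2,\qquad j\ne j'.\tag{8}$$

*The subdivision.* The coordinates are $x=(x_k^+,x_k^-)_{k=1}^d$, $y,y'\in\mathbb R^d$, $t$, and at most three idle ones. Let
$$f=t-\sum_{k=1}^d\min\{x_k^+,x_k^-\},\qquad S^1=v_0+\operatorname{conv}\{0,2ne_1,\dots,2ne_n\},$$
where $v_0$ has $x=0$ and all other coordinates $-1$. We may take $\Lambda=2n\sqrt{2(d+1)}\le n^2$. The simplex contains every point of $[-1,1]^n$ with $x\ge0$, and so every generator and added point below.

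To *split* a pair $(x_k^+,x_k^-)$ or $(y_i,y_i')$ is to bisect the edge between the two corresponding vertices of $S^1$. This cuts along the hyperplane where the two coordinates agree. The pairs are disjoint, and these edges have length $\operatorname{diam}S^1$. Splitting an unsplit pair is therefore always a longest-edge bisection.

Split $(y_1,y_1')$, then split $(y_2,y_2')$ in the child with $y_1\ge y_1'$, and so on. This gives simplices $S_1,\dots,S_{d+1}$. On $S_j$ we have $y_i\ge y_i'$ for $i<j$, and $y_j\le y_j'$ if $j\le d$. Next divide $S_j$ into $2^h$ *leaves of type $j$* by splitting $(x_k^+,x_k^-)$ for all $k\in E_j$. The tree has fewer than $K$ nodes. Below the leaves, break ties in any fixed way.

For a leaf $\kappa$, let $N_\kappa$ be the set of the $h$ coordinates of $x$ that are the smaller members of their split pairs. Checking the vertices shows that the interpolant on $\kappa$ is
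$$g_\kappa=t-x(N_\kappa),$$
where $x(N)$ denotes the sum of the coordinates in $N$. Say that a set $N$ of $x$-coordinates *covers* $\kappa$ if $N\supset N_\kappa$. Let $x^N$ be the 0–1 vector that vanishes exactly on $N$. Then $x^N(N_\kappa)$ is $0$ if $N$ covers $\kappa$, and at least $1$ otherwise.

*The polytopes.* From now on $y'$ and the idle coordinates are zero, and we write points as $(x,y,t)$. For $1\le j\le d+1$, define $\zeta^j\in\mathbb R^d$ by $\zeta^j_i=1$ for $i<j$, $\zeta^j_i=-3d$ for $i=j$, and $\zeta^j_i=0$ for $i>j$. Let $W$ consist of:

- the point $w^\circ=(0,0,\varepsilon)$;
- the points $(x^N,0,0)$ and $(x^N,\gamma\zeta^j,-1)$, for all $N$ and $j$;
- the points $(x^N,\gamma\zeta^j,\gamma)$ such that $N$ covers no leaf of type $j$.

Let $I$ consist of the pairs $(\kappa,i)$ with $\kappa$ a leaf of some type $j$ and $1\le i<j$, so that $|I|=2^hd(d+1)/2$. Put
$$X_{\kappa i}=\{(x^N,0,0)\mid N\text{ covers }\kappa\text{ and no other leaf}\},\qquad L_{\kappa i}(z,\tau)=\gamma(0,\ ze_i,\ \tau-z).$$
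The family consists of all polytopes $D(\mathbf s)$ given by (3).

*Proof of (i).* For a leaf $\kappa$ of type $j$, obtain the row vector $b^\kappa$ from $\zeta^j$ by adding $a_{\kappa i}$ to the $i$th entry for each $i<j$. Then $b^\kappa y\ge0$ on $D(\mathbf s)\cap\kappa$, so $\ell_\kappa=g_\kappa+b^\kappa y$ majorizes $g_\kappa$ there. From $|a_{\kappa i}|<1/2$ we get
$$b^\kappa\zeta^{j'}\le\tfrac32(d-1)-\tfrac32d<-1\quad(j'\ne j),\qquad b^\kappa\zeta^j\le\tfrac32d+9d^2\le\frac1\gamma-1.$$
It follows that $\ell_\kappa\le0$ on $W\setminus\{w^\circ\}$.

On generators belonging to $(\kappa,i)$, we have $\ell_\kappa=\gamma(\tau+a_{\kappa i}z)\le0$ by (2). On those belonging to another leaf, $\ell_\kappa\le-1+\gamma(2+3d)\le0$.

Finally, $w^\circ$ lies in every leaf, and $\ell_\kappa(w^\circ)=g_\kappa(w^\circ)=f(w^\circ)=\varepsilon$. So $w^\circ$ is the unique solution of $\mathrm P(\kappa)$ for every leaf $\kappa$. No leaf is subdivided, and $w^\circ$ is optimal.

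*Proof of (ii).* Independently of $\mathbf s$, choose a pair $1\le i<j\le d+1$ uniformly. Independently again, choose a uniformly random set $B$ containing one coordinate from each pair $(x_k^+,x_k^-)$. The set $B$ covers exactly one leaf of each type. Let $\kappa$ be the one of type $j$; then $(\kappa,i)$ is uniform on $I$. Put
$$v=(0,\zeta^j,1),\qquad p=(x^B,0,0)+\delta v.$$
Since $f(p)=3\varepsilon$, the point $w^\circ$ is not $\varepsilon$-optimal in $\operatorname{conv}(D(\mathbf s)\cup\{p\})$. With probability at least $1/3$, some query of the verifier on $D(\mathbf s)$ must therefore see $p$.

Suppose $(\kappa,i)\notin U$ and a query $c$ sees $p$. Then $\theta=\delta\,cv$ is positive, because $(x^B,0,0)\in W$. Let $N$ be the set of $x$-coordinates whose coefficient in $c$ is at most $-\theta$. It depends only on $c$ and $j$. We claim that

$$N\subset B,\qquad |N|\ge3h/2.\tag{9}$$

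If a coordinate lay in $N\setminus B$, setting it to zero in $(x^B,0,0)$ would give a point of $W$ of value at least $cp$. Thus $N\subset B$. Now let
$$p'=(x^N,0,0)+(d+1)\delta v.$$
Passing from $x^B$ to $x^N$ lowers the value by at most $d\theta$. Hence $cp'\ge cp$, and $c$ sees $p'$. This excludes two cases.

*Case 1: $N$ does not cover $\kappa$.* As $N\subset B$, it covers no leaf of type $j$. By (7), $p'$ lies between the points $(x^N,0,0)$ and $(x^N,\gamma\zeta^j,\gamma)$ of $W$, so it cannot be seen.

*Case 2: $N$ covers $\kappa$ only.* By Lemma 3.2, $c$ does not see $(x^N,0,\gamma\eta)$. With $\lambda=(d+1)\delta/\gamma$ and $\lambda'=(1+\gamma)\lambda/(\gamma\eta)$, we have
$$p'=\lambda\,(x^N,\gamma\zeta^j,-1)+\lambda'\,(x^N,0,\gamma\eta)+(1-\lambda-\lambda')\,(x^N,0,0).$$
By (7), $\lambda+\lambda'\le3\lambda/(\gamma\eta)\le1$. So $p'$ is a convex combination of unseen points, and again cannot be seen.

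Therefore $N$ covers two leaves. They have different types because $N\subset B$, and (9) follows from (8).

The set $B$ is independent of $j$ and of the queries on $D(\mathbf s)$, so (9) has probability at most $2^{-3h/2}$ per query. By (7), $2^{3h/2}\ge R|I|$. Consequently,
$$\frac13\le\frac{2T}{R|I|}+\frac T{2^{3h/2}}\le\frac{3T}{R|I|}.$$
The choice of $h$ gives $|I|\ge Kd/8$, and hence $T\ge KdR/72$. $\square$

### A loss under ω-subdivision

Theorem 5.2 uses ties between longest edges. A smaller loss occurs under ω-subdivision, for a simple objective and with every subdivision point uniquely determined.

**Theorem 5.3** *Let $n\ge4$, $0<\varepsilon\le1/324$ and $R=\lfloor\log_9(1/(36\varepsilon))\rfloor$. Let $f(w)$ be the sum of the three largest coordinates of $w$. There are a simplex $S^1$ and a finite family of polytopes in it, all with optimal solution $0$, such that:*

*(i) the usual algorithm with ω-subdivision and tolerance $0$ solves every member with $n^2+n+2$ linear programs;*

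*(ii) an $\varepsilon$-verifier that is given $0$ and makes at most $T$ queries on every member has*
$$T\ge\frac1{21}\min\left\{R\binom n2,\ \binom n3\right\}.$$

*Proof.* Let $M=3n-2$ and
$$S^1=\operatorname{conv}\{M\mathbf 1,-Me_1,\dots,-Me_n\}=\Bigl\{w\Bigm| M+\sum w_l\ge(n+1)\max\{0,w_1,\dots,w_n\}\Bigr\}.$$
Let $W$ consist of $\{-1,0\}^n$ and the points $b_j=3e_j-2\cdot\mathbf 1$. Let $I$ be the set of pairs $i<j$, with
$$X_{ij}=\{e_i+e_j-\mathbf 1\},\qquad L_{ij}(z,\tau)=\frac\tau6(e_i+e_j)+\frac z3(e_i-e_j).$$
A generator belonging to $(i,j)$ has $|w_i|,|w_j|\le1/2$, $|w_i+w_j|\le1/3$, and all other coordinates $-1$. It follows that $D(\mathbf s)\subset S^1$. Moreover,

$$(1+a_{ij}/2)\,w_i+(1-a_{ij}/2)\,w_j\le0,\qquad\forall w\in D(\mathbf s).\tag{10}$$

For generators belonging to $(i,j)$, this is (2). For the others it holds because both coefficients lie in $[3/4,5/4]$.

(i) We have $g_{S^1}=3(M+\sum w_l)/(n+1)$, and $\sum w_l<0$ at every nonzero generator. So the root is subdivided around $0$, and $\alpha=0$. The child omitting $M\mathbf 1$ has interpolant zero and is pruned.

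The child $S_j$ omitting $-Me_j$ has interpolant $3w_j$, and $w_j$ is a largest coordinate on it. The unique solution of $\mathrm P(S_j)$ is
$$b_j=\frac1M(M\mathbf 1)+\sum_{l\ne j}\frac3M(-Me_l),$$
with $f(b_j)=-3$. Thus $S_j$ has $n$ children. The one omitting $M\mathbf 1$ has $f\le0$ at every vertex. The one omitting $-Me_i$ has interpolant $w_j+2w_i$. This is nonpositive on its feasible part, since $w_j\ge w_i$ and (10), normalized to total weight one, gives $w_j$ a weight above $1/3$.

All these children are pruned. The algorithm solves $1+(n+1)+n^2$ programs, and $0$ is optimal.

(ii) Choose a triple $J$ of coordinates uniformly. Let $p^0$ be $0$ on $J$ and $-1$ elsewhere, and let $p=p^0+\varepsilon\sum_{l\in J}e_l\in S^1$. Since $f(p)=3\varepsilon$, some query must see $p$ with probability at least $1/3$. By Lemma 3.2, $J$ contains a pair from $U$ with probability at most $6T/(R\binom n2)$.

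Suppose it does not, and that a query $c$ sees $p$. Then $\theta=c(p-p^0)>0$. For $l\notin J$ we have $p^0+e_l\in W$, so $c_l<\theta$.

Write $J=\{i,j,k\}$ with $c_k$ smallest, so that $c_i+c_j\ge2\theta/(3\varepsilon)$. By Lemma 3.2, $c$ does not see $p^0-e_k+\eta(e_i+e_j)/6$. Since $\eta\ge18\varepsilon$,
$$\theta>-c_k+\frac\eta6(c_i+c_j)\ge-c_k+2\theta.$$
Hence $c_k>\theta$, and $J$ is the set of positions of the three largest entries of $c$. Each query determines at most one such triple, so
$$\frac13\le\frac{6T}{R\binom n2}+\frac T{\binom n3}.$$
This proves (ii). $\square$

## 6 Concluding remarks

Keeping the feasible set fixed has a cost that no choice of objectives or subdivision rule removes. For verification under fixed rules, Theorems 5.1 and 5.2 determine it in the stated range: one program $\mathrm P(S)$ is worth $\Theta(n\log(1/\varepsilon))$ reoptimizations in the worst case. For finding a solution, Theorem 4.1 rules out any bound polynomial in $n$, $K$ and $1/\varepsilon$ alone, and Corollary 4.2 shows that local search does not restore one.

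These bounds count linear programs, not running time, and they do not apply to algorithms that read all the constraints of $D$. Our objectives are piecewise linear, so the results do not conflict with the experiments in [11] on quadratic functions. We leave two questions open: whether the factor $\log(1/\varepsilon)$ disappears for strongly convex quadratic objectives, and how large the loss in verification can be under ω-subdivision, which Theorem 5.1 does not cover.
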